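# Constant Regret with Non-monotonic Resources via Two Exponential Potentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kumar and Kleinberg extended bandits with knapsacks to resources that can be replenished as well as consumed. Their main theorem says that when the outcome distributions are known, a threshold policy called `ControlBudget` has *constant* regret against a linear programming (LP) relaxation. We give a short proof of this theorem. Its probabilistic part consists of two one-step inequalities, each summed over time, and it handles any number of resources directly. The resulting constant is explicit, and it is smaller than the original one under the drift conditions used in the original proof. We also show that the policy as written can have linear regret when the initial budget grows linearly with the horizon. Adding one term to its threshold repairs this, and the same proof then covers every initial budget.

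## 1 Introduction

In bandits with knapsacks (BwK) [1], each pull of an arm earns a reward and depletes some resources. Inventories and batteries can also be refilled, so Kumar and Kleinberg [10] let a pull move each budget in either direction. When a budget runs low, the decision-maker has to idle until it recovers. A policy that uses the right arms can then lose reward in two ways: by being forced to idle, and by finishing with valuable resources unspent. Their policy `ControlBudget` steers the budgets toward the threshold $c\log(T-t)$, and their main result [10, Theorem 3.2] bounds both losses independently of the horizon $T$.

Their proof first treats one resource, in three cases according to the support of the LP solution, and then extends the argument to many resources. Idle rounds are counted through two nested decompositions into excursions, using hitting-time estimates and union bounds over time. The unspent budget is bounded separately, by conditioning on the length of the final run above the threshold.

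**Contributions.** We replace these arguments with two exponential potentials, one for each loss. In every round, each potential either does not increase in expectation or is small with certainty, and the small values are summable. The proof needs no stopping times, no tail bounds, no conditioning on the future, and no case analysis of the LP solution. Its only probabilistic tools are Jensen's inequality and Hoeffding's lemma for a single bounded random variable.

The proof also accounts for an interaction that [10, Appendix D.3] omits: an idle round caused by one resource pushes up the budgets of all the others. Finally, it makes explicit how the result depends on the initial budget, on the replenishment rate while idle, and on $c$. Appendix B shows that none of these three dependences can be dropped.

**Related Work.** The model, the policy, and the plan of bounding idle rounds and unspent budget are due to Kumar and Kleinberg [10]. We know of no other proof of their theorem. Our two linear-algebra steps are not new, although we prove them in full. Lemma 3.1 is the perturbation argument of Flajolet and Jaillet [5], as used in [10]. Lemma 3.2 is a dual-price form of the regret decomposition in [10], in the style of Li, Sun and Ye [11]. The extra term in our threshold is the change of variables from the reduction in [10, Appendix E.4].

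Exponential potentials for processes with drift go back at least to Hajek [7], and Neely [12] used them to hold queues near a threshold. Our contribution is the choice of two such potentials that fit this policy. Closest in setting, Elumar, Tekin and Yağan [4] combine an exponential supermartingale with optional stopping to control skipped rounds and unused budget. They consider one resource with unknown distributions and obtain logarithmic regret. In other non-degenerate allocation problems, constant regret has been obtained by re-solving the LP [9] and by drift arguments [6]. Learning with replenishment is studied further in [2, 3].

## 2 Preliminaries

### 2.1 Model

We use the model of [10]. There are $T$ rounds, a finite set $\mathcal X$ of arms, and a set $\mathcal J$ of $m$ resources, each with initial budget $B_{0,j}=B\in[0,T]$. Write $\beta=B/T$. In round $t$ the policy pulls an arm $x_t$, which produces a reward in $[0,1]$ and drifts $d_{t,j}\in[-1,1]$. The budgets become $B_{t,j}=B_{t-1,j}+d_{t,j}$. Given the past and $x_t=x$, the reward and the drifts have known means $\mu^r_x$ and $\mu^{d,j}_x$.

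There is a *null arm* $x^0$ with zero reward, almost surely nonnegative drifts, and
$$\delta_0:=\min_j\mu^{d,j}_{x^0}>0 .$$
If $B_{t-1,j}<1$ for some $j$, then the policy must pull $x^0$. We call such a round *forced* and every other round *free*. This rule keeps all budgets nonnegative.

Let $N_t$ be the number of forced rounds among the first $t$. We write $\mathbb E_t$ for expectation given the first $t-1$ rounds. Logarithms are natural, and $\log 0=-\infty$.

### 2.2 Linear Programming Relaxation

The benchmark is
$$\mathsf{OPT}=\max\Big\{\sum_x p_x\mu^r_x\ :\ \sum_x p_x\mu^{d,j}_x\ge-\beta\ \ \forall j\in\mathcal J,\quad \sum_xp_x=1,\quad p\ge0\Big\},$$
and the regret of a policy is $R_T=T\cdot\mathsf{OPT}-\mathbb E\sum_{t=1}^T\mu^r_{x_t}$.

### 2.3 Assumptions

All assumptions are taken from [10]. The optimal solution $p^*$ is non-degenerate: its support $X^*$ and its set of binding resources $J^*$ satisfy $|X^*|=|J^*|+1$. From now on, vectors indexed by arms are restricted to $X^*$. Let $D$ be the square matrix whose rows are $\mu^{d,j}$ for $j\in J^*$, followed by a row of ones. Then
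$$Dp^*=b:=(-\beta,\dots,-\beta,1)^\top .$$
There are constants $\sigma_{\min},\delta_{\rm support},\delta_{\rm slack}\in(0,1]$ such that:

- all singular values of $D$ are at least $\sigma_{\min}$;
- $p^*_x\ge\delta_{\rm support}$ for $x\in X^*$;
- $p^*\cdot\mu^{d,j}\ge\delta_{\rm slack}$ for $j\notin J^*$.

We write $\gamma$ for the constant called $\gamma^*$ in [10]:
$$\gamma=\frac{\sigma_{\min}\min\{\delta_{\rm support},\delta_{\rm slack}\}}{4m}\le\frac14 .$$

## 3 Constant Regret of `ControlBudget`

We analyze the general policy in Section 3.1. Kumar and Kleinberg also give a separate policy for one resource, whose guarantee we deduce in Section 3.2.

### 3.1 General Case: Any Number of Resources

We give the policy one extra parameter $a\ge0$, an amount of each resource set aside for every remaining round. The budget in excess of this reserve is
$$Z_{t,j}=B_{t,j}-a(T-t).$$
Resource $j$ is *low* in round $t$ if $Z_{t-1,j}<c\log(T-t)$, and *high* otherwise. **For $a=0$, the policy below is exactly Algorithm 2 of [10].**

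> **Algorithm 1: `ControlBudget`** (parameters $c$ and $a$)
>
> In a forced round, pull $x^0$. In a free round $t$:
>
> 1. Define $s_t$ to have entry $+1$ for each low $j\in J^*$, entry $-1$ for each high $j\in J^*$, and last entry $0$.
> 2. Let $\gamma_t$ be the largest $g\in[0,1]$ for which $p=D^{-1}(b+gs_t)$ satisfies $p\ge0$ and $p\cdot\mu^{d,j}\ge g/2$ for every low $j\notin J^*$.
> 3. Draw $x_t\in X^*$ from $p_t=D^{-1}(b+\gamma_ts_t)$.

The last row of $D$ ensures that the entries of $p_t$ sum to one.

**Theorem 3.1.** *If $c\ge2/\gamma$ and $\max\{0,\beta-\gamma\}\le a\le\beta$, then Algorithm 1 satisfies*
$$R_T\le\tilde C:=\frac{8m}{\sigma_{\min}}\left(\frac{20m}{\gamma\,\delta_0}+c\log c\right).$$

The choice $a=\beta$ gives regret at most $\tilde C$ for all $0\le B\le T$. The original policy, $a=0$, has regret at most $\tilde C$ when $T\ge B/\gamma$. Since $R_T\le T$, its regret is at most $\max\{\tilde C,B/\gamma\}$ for every $T$.

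**Comparison with the original statement.** Theorem 3.2 of [10] assumes $c\ge6/\gamma^2$, which implies our condition on $c$. Its bound is of order
$$m\sigma_{\min}^{-1}\big(m\gamma^{-3}\log(1/\gamma)+\gamma^{-4}\big).$$
Its proof evaluates the constant at $c=\Theta(\gamma^{-2})$. It also takes the expected drift of a low binding resource to be at least $\gamma$, under both $p_t$ and the null arm. Whenever these conditions hold, our proof applies to $a=0$ with any $B$ (see the note after Lemma 3.1) and gives the smaller bound
$$O\big(m\sigma_{\min}^{-1}\gamma^{-2}(m+\log(1/\gamma))\big).$$
Without these conditions, the bound printed in [10] can fail (Appendix B).

Four lemmas yield Theorem 3.1. We indicate the idea after each statement and give the complete proofs in Appendix A.

**Lemma 3.1.** *In every free round $t$,*
$$\mathbb E_t[d_{t,j}]+a\ge\gamma\quad\text{for every low }j\in\mathcal J,\tag{1}$$
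$$\mathbb E_t[d_{t,j}]+\beta\le-2\gamma\quad\text{for every high }j\in J^*.\tag{2}$$

The reason is that $g=2\gamma$ is always feasible in step 2. Note that the hypothesis $a\ge\beta-\gamma$ is used only once in the whole argument, to obtain (1) for binding resources.

**Lemma 3.2.** *Define $y\in\mathbb R^{J^*}$ and $y_0\in\mathbb R$ by $D^\top(y,y_0)=\mu^r$. Then $\|y\|_1\le2m/\sigma_{\min}$ and*
$$R_T\le\|y\|_1\max_{j\in J^*}\mathbb E[B_{T,j}]+(1+2\|y\|_1)\,\mathbb E[N_T],$$
*where an empty maximum is $0$.*

On $X^*$, the mean reward is an affine function of the mean drifts, and the drifts add up to the change in budget.

**Lemma 3.3.** $\mathbb E[N_T]\le13m/(\gamma\delta_0)$.

**Lemma 3.4.** *For every $j\in J^*$, $\ \mathbb E[B_{T,j}]\le3\,\mathbb E[N_T]+4c\log c$.*

For these two lemmas we fix $j$ and use, respectively,
$$V_t=\exp(-\gamma Z_{t,j}),\qquad W_t=\exp\left(\frac{B_{t,j}-(\beta+\gamma)(T-t)-3N_t}{c}\right).$$
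Both are at most $1$ at time $0$. With $q=T-t$, they behave as follows.

| Round $t$ | $V$ (for $t<T$) | $W$ (for $j\in J^*$) |
|---|---|---|
| forced | $\mathbb E_tV_t\le(1-\gamma\delta_0/2)V_{t-1}$ | $W_t\le W_{t-1}$ |
| free, $j$ low | $\mathbb E_tV_t\le V_{t-1}$ | $W_t\le\frac32\,q\,e^{-\gamma q/c}$ |
| free, $j$ high | $V_t\le\frac32\,q^{-2}$ | $\mathbb E_tW_t\le W_{t-1}$ |

The two entries involving $q$ are summable, so each potential gains only a constant in expectation over the whole horizon. Every round with $B_{t-1,j}<1$ costs $V$ a fixed amount in expectation, which gives Lemma 3.3. Taking the logarithm of $\mathbb E[W_T]$ gives Lemma 3.4. The term $-3N_t$ absorbs the interaction between resources.

### 3.2 Special Case: One Resource

Let $m=1$ and $a=0$, and assume as in [10] that $\delta_{\rm drift}=\min_x|\mu_x^{d,1}|>0$. Algorithm 1 of [10] acts as follows in a free round. If $X^*$ is a single arm, it pulls that arm. If $X^*$ consists of a positive-drift arm (possibly $x^0$) and a negative-drift arm, it pulls the former when the resource is low and the latter when it is high.

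**Corollary 3.1** (cf. [10, Theorem 3.1]). *If $c\ge6/\delta_{\rm drift}^2$ and $T\ge3B/\delta_{\rm drift}$, then this policy has regret $O(\delta_{\rm drift}^{-3}+\delta_{\rm drift}^{-1}\,c\log c)$.*

For shorter horizons, every policy has regret at most $T<3B/\delta_{\rm drift}$.

## 4 Conclusion

The proof uses two features of the threshold $c\log q$, where $q$ is the number of rounds left. The threshold lies far enough above $0$ that $\sum_q q^{-\gamma c}$ converges, and this limits idling. It also grows so much more slowly than $\gamma q$ that $\sum_q qe^{-\gamma q/c}$ converges, and this limits the unspent budget.

We have treated only known distributions. The learning algorithm of [10] first runs two exploration phases, and it would be interesting to know whether similar potentials can remove the need for them.

## A Proofs for Section 3

Hoeffding's lemma [8] states that a random variable $X$ with values in an interval of length $2$ satisfies $\mathbb Ee^{\lambda X}\le e^{\lambda\mathbb EX+\lambda^2/2}$ for all real $\lambda$. For such an $X$ it follows that
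$$\mathbb EX\le-\gamma\ \text{ and }\ 0\le\lambda\le2\gamma\quad\Longrightarrow\quad\mathbb Ee^{\lambda X}\le1.\tag{3}$$
We also use $e^{2/c}\le e^\gamma\le\frac32$, which holds whenever $c\ge2/\gamma$ and $\gamma\le\frac13$.

### A.1 Proof of Lemma 3.1

Let $\delta=\min\{\delta_{\rm support},\delta_{\rm slack}\}$. Taking $g=2\gamma$ in step 2 gives $p=p^*+v$, where
$$\|v\|_2=2\gamma\|D^{-1}s_t\|_2\le\frac{2\gamma\sqrt m}{\sigma_{\min}}=\frac{\delta}{2\sqrt m}.$$
Hence $p\ge0$. If there is a resource $j\notin J^*$, then $|X^*|\le m$, so
$$p\cdot\mu^{d,j}\ge\delta-\sqrt m\,\|v\|_2\ge\delta/2\ge\gamma .$$
Thus $g=2\gamma$ is feasible, and $\gamma_t\ge2\gamma$.

A low resource $j\notin J^*$ has $\mathbb E_t[d_{t,j}]\ge\gamma_t/2\ge\gamma$. For $j\in J^*$, row $j$ of $Dp_t=b+\gamma_ts_t$ says that $\mathbb E_t[d_{t,j}]$ equals $-\beta+\gamma_t$ if $j$ is low and $-\beta-\gamma_t$ if $j$ is high. Since $a\ge\max\{0,\beta-\gamma\}$, both (1) and (2) follow. ∎

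### A.2 Proof of Lemma 3.2

First, $\|y\|_1\le\sqrt m\,\|\mu^r\|_2/\sigma_{\min}\le\sqrt{m(m+1)}/\sigma_{\min}\le2m/\sigma_{\min}$.

By definition, $\mu^r_x=y_0+\sum_{j\in J^*}y_j\mu_x^{d,j}$ for $x\in X^*$. Averaging over $p^*$ gives $\mathsf{OPT}=y_0-\beta\sum_{j\in J^*}y_j$. Therefore
$$\mathsf{OPT}-\mu^r_x=-\sum_{j\in J^*}y_j(\mu_x^{d,j}+\beta)\qquad\text{for }x\in X^*.$$
This identity applies to $x_t$ in every free round. In a forced round, its left side exceeds its right side by at most $1+2\|y\|_1$. Sum over $t$, take expectations, and use
$$\mathbb E\sum_{t=1}^T(\mu^{d,j}_{x_t}+\beta)=\mathbb E[B_{T,j}]\ge0 .\qquad ∎$$

### A.3 Proof of Lemma 3.3

Fix $j\in\mathcal J$. We have $V_0\le1$ because $a\le\beta$, and $V_t=V_{t-1}e^{-\gamma(d_{t,j}+a)}$. We claim that for $1\le t<T$,
$$\mathbb E_tV_t\le V_{t-1}-\frac{\gamma\delta_0}{3}\,\mathbf 1[B_{t-1,j}<1]+\frac{3}{2(T-t)^2}.\tag{4}$$
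The indicator vanishes in free rounds. There are three cases.

- *The round is forced.* Then $d_{t,j}\in[0,1]$, so $e^{-\gamma(d_{t,j}+a)}\le1-\gamma d_{t,j}/2$ and $\mathbb E_tV_t\le V_{t-1}-\frac{\gamma\delta_0}2V_{t-1}$. If $B_{t-1,j}<1$, then also $Z_{t-1,j}<1$, so $V_{t-1}\ge e^{-\gamma}\ge\frac23$.
- *The round is free and $j$ is low.* By (1), we can apply (3) with $X=-(d_{t,j}+a)$ and $\lambda=\gamma$. This gives $\mathbb E_tV_t\le V_{t-1}$.
- *The round is free and $j$ is high.* Then $Z_{t,j}\ge c\log(T-t)-1$, so $V_t\le e^\gamma(T-t)^{-\gamma c}\le\frac32(T-t)^{-2}$.

This proves (4). Take expectations and sum over $t<T$. Since $V_{T-1}\ge0$,
$$\frac{\gamma\delta_0}{3}\sum_{t=1}^{T-1}\Pr[B_{t-1,j}<1]\le1+\frac32\cdot\frac{\pi^2}6<4.$$
Summing over $j$ and adding $1$ for the last round gives $\mathbb E[N_T]\le1+12m/(\gamma\delta_0)\le13m/(\gamma\delta_0)$. ∎

### A.4 Proof of Lemma 3.4

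Fix $j\in J^*$. We have $W_0=e^{-\gamma T/c}\le1$. Consider a round $t\le T$, and put $q=T-t$ and $X=d_{t,j}+\beta+\gamma$. We claim that
$$\mathbb E_tW_t\le W_{t-1}+\tfrac32\,q\,e^{-\gamma q/c}.\tag{5}$$

- *The round is forced.* Then $W_t=W_{t-1}e^{(X-3)/c}\le W_{t-1}$, because $X\le3$.
- *The round is free and $j$ is high.* Then $W_t=W_{t-1}e^{X/c}$. By (2), we can apply (3) with $\lambda=1/c$. This gives $\mathbb E_tW_t\le W_{t-1}$.
- *The round is free and $j$ is low.* Then $q\ge1$. Since $a\le\beta\le1$, we have $B_{t,j}-\beta q\le Z_{t,j}\le Z_{t-1,j}+2<c\log q+2$. Hence $W_t\le e^{2/c}qe^{-\gamma q/c}\le\frac32qe^{-\gamma q/c}$.

This proves (5). Take expectations and sum over $t$. For $u>0$ we have $\sum_{q\ge0}qe^{-uq}=(2\sinh(u/2))^{-2}\le u^{-2}$, so
$$\mathbb E[W_T]\le1+\tfrac32(c/\gamma)^2\le c^4,$$
where the last step uses $1/\gamma\le c/2$ and $c\ge2$. By Jensen's inequality,
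$$\mathbb E[B_{T,j}-3N_T]=c\,\mathbb E[\log W_T]\le4c\log c .\qquad ∎$$

### A.5 Proof of Theorem 3.1

Let $L=2m/\sigma_{\min}\ge1$. Lemmas 3.2, 3.4 and 3.3, in that order, give
$$R_T\le L\Big(\max_{j\in J^*}\mathbb E[B_{T,j}]+3\,\mathbb E[N_T]\Big)\le L\big(6\,\mathbb E[N_T]+4c\log c\big)\le L\Big(\frac{78m}{\gamma\delta_0}+4c\log c\Big)\le\tilde C.\qquad ∎$$

### A.6 Proof of Corollary 3.1

The proofs of Lemmas 3.2–3.4 apply to any policy whose free rounds use arms of $X^*$ and satisfy (1) and (2), for any $\gamma\in(0,\frac13]$ with $c\ge2/\gamma$. Take $a=0$ and $\gamma=\delta_{\rm drift}/3$. Then $\beta\le\gamma$ and $c\ge2/\gamma$.

If $J^*=\emptyset$, the single optimal arm has positive drift, so (1) holds and (2) is vacuous. Otherwise the drifts of the two optimal arms average to $-\beta\in(-\delta_{\rm drift},0]$ under $p^*$. One drift is therefore at least $3\gamma$ and the other at most $-3\gamma$, which gives (1) and (2).

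In the second case, $y$ is the difference of the two mean rewards divided by the difference of the two mean drifts. So $\|y\|_1\le1/(2\delta_{\rm drift})$ in both cases. Since $\delta_0\ge\delta_{\rm drift}$, the three lemmas give the stated bound. ∎

## B Lower Bounds in Terms of $B$, $\delta_0$ and $c$

This appendix is not used in the proof. It shows why Theorem 3.1 differs in form from the statement printed in [10].

Let $m=1$, $\beta\in\{0,\frac12\}$ and $0<\delta_0\le\frac14$. Take three arms with deterministic (reward, drift) pairs
$$x^0:\ (0,\ \delta_0),\qquad x^+:\ (\tfrac34,\ -\beta+\tfrac14),\qquad x^-:\ (1,\ -\beta-\tfrac14).$$
The quantity $\frac78-r-\frac12(d+\beta)$ equals $0$ for $x^\pm$ and is at least $\frac12$ for $x^0$. Hence $\mathsf{OPT}=\frac78$, attained only by the uniform mixture of $x^+$ and $x^-$. Summing the same quantity over rounds shows that every policy satisfies
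$$R_T\ge\tfrac12\,\mathbb E[B_{T,1}+\text{number of null pulls}].\tag{6}$$
The assumptions of [10] hold, with $\sigma_{\min}$ and $\gamma$ independent of $T$ and $\delta_0$. In free rounds, Algorithm 1 has $\gamma_t=\frac14$. It pulls $x^+$ when the resource is low and $x^-$ when it is high.

**Theorem B.1.** *The following hold on these instances.*

1. *If $\beta=\frac12$, $\delta_0=\frac14$ and $3$ divides $T$, then Algorithm 1 with $a=0$ has $R_T\ge T/12-c\log T-2$.*
2. *If $\beta=0$, then every policy has $R_T\ge\frac12\min\{T,1/\delta_0\}$.*
3. *If $\beta=a=0$, $\delta_0=\frac14$ and $c\ge2T$, then Algorithm 1 has $R_T\ge(T-4)/8$.*

*Proof.* Each part follows from (6).

1. Let $h=1+c\log T$. The budget falls by $\frac34$ in every round in which it starts at $h$ or more. By induction, $B_{t,1}\le\max\{T/2-3t/4,\ h+1\}$, so $B_{2T/3,1}\le h+1$. In the remaining $T/3$ rounds, a null pull adds $\frac14$ and any other pull removes at least $\frac14$. The budget stays nonnegative, so at least $T/6-2(h+1)$ of these pulls are null.
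2. The first $\min\{T,\lceil1/\delta_0\rceil\}$ rounds are forced.
3. For $t\le T-2$ the threshold exceeds $T$, so the resource is low and its budget rises by $\frac14$. Each of the last two rounds removes at most $\frac14$. Thus $B_{T,1}\ge(T-4)/4$. ∎
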